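\documentclass{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hmargin=3.175cm,vmargin=3.175cm]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\smax}{s_{\max}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{The Last-Seat Lottery: Strategyproof Ownership Restructuring with an Exact Number of Owners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Multi-BMBY mechanism of Danino, Koren and Madmon buys out some owners of a private company and preserves the relative shares of the rest, but it leaves the final number of owners to chance. We ask whether this number can be made exact, and how often a wrong owner must then be kept. For all initial shares and every $m<n$, we construct a mechanism that leaves exactly $m$ of the $n$ owners, preserves their relative shares, and always keeps the $m-1$ highest bidders. Only the last seat is drawn by lot. The mechanism is budget balanced, and it is strategyproof and individually rational in expectation over the draw. With equal shares, it fails to keep the $m$ highest bidders with probability $\frac{m(n-m)}{n(n-1)}$. We prove that this is exactly the smallest worst-case probability among all strategyproof, individually rational and deficit-free mechanisms that leave $m$ owners with proportional shares. For arbitrary shares, the mechanism is exactly optimal when $m=1$ or $m=n-1$. For other $m$ it is optimal up to three times the largest share, among mechanisms that displace at most one of the $m$ highest bidders. Finally, no deterministic proportional mechanism with these three properties can guarantee that even one owner leaves.
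\end{abstract}

\noindent \textbf{Keywords:} mechanism design, ownership restructuring, partnership dissolution, budget balance, lotteries

\noindent \textbf{JEL Classification:} C72, D44, D82

\newpage
\section{Introduction}

Consider a private company whose one hundred equal shareholders have agreed to become fifty. A smaller number would concentrate control more than they want, and a larger one would not satisfy a prospective investor. There is no market price for the shares, each owner knows only her own valuation, and nobody outside will subsidize the buyout. The owners would like the fifty who value the company most to stay, with their relative holdings unchanged.

The Multi-BMBY mechanism (MBM) of \citet{DKM} was designed for problems of this kind. It is strategyproof, budget balanced and individually rational. The owners who stay are the highest bidders, and they keep their relative shares. The mechanism achieves this by letting one bidder set the price and deciding by a coin whether she stays. The number of owners is therefore random. In our example, one choice of its parameter leaves forty-nine owners half of the time, and the next choice leaves fifty-one slightly more than half of the time.

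\citet{DKM} accept this slack of one owner for the sake of strategyproofness. We ask whether it is needed. Can the number of owners be exact? If so, how likely can we make it that they are the right owners?

\subsection{Our contribution}

We introduce the \emph{last-seat lottery} (LSL). For all initial shares, it leaves exactly $m$ owners in their original proportions, and the $m-1$ highest bidders are always among them. It is budget balanced, strategyproof and individually rational (Theorem~\ref{thm:main}). As in the definitions of \citet{DKM}, the last two properties hold at every profile, in expectation over the draw. With equal shares, the last seat goes to the $(m+1)$-th bidder with probability
\[
\frac{m(n-m)}{n(n-1)},
\]
and to the $m$-th bidder otherwise. In the example there are always fifty owners, and they are the right fifty with probability $74/99$.

Our main result is that this probability cannot be improved. We compare the LSL with all strategyproof, individually rational and deficit-free mechanisms that leave exactly $m$ owners in their original proportions. These may be asymmetric, may use the sizes of the bids, and may burn money. The LSL has the smallest worst-case probability of keeping a wrong set when shares are equal, and also for arbitrary shares when $m\in\{1,n-1\}$ (Theorem~\ref{thm:optimal}).

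For arbitrary shares and $m$, we compare it with the mechanisms in this class that displace at most one of the $m$ highest bidders. Let $S$ be the total share of those bidders and $\smax$ the largest individual share. The best guarantee lies between $S(1-S)-\smax$ and $S(1-S)+2\smax$, and the LSL meets the upper bound (Theorem~\ref{thm:unequal}). We also show that some randomization is necessary for all initial shares (Theorem~\ref{thm:det}).

The LSL gives up two other features of the MBM: it uses two prices, and it is not weakly group strategyproof in general. A variant keeps both features and still leaves exactly $m$ owners, with a weakly higher probability of error (Proposition~\ref{prop:raffle}).

\section{Related Literature}

\citet{CGK} determine when a partnership can be dissolved efficiently under Bayesian incentive constraints, extending the analysis of bilateral trade by \citet{MS}. For dominant strategies, \citet{BD} give the pivot mechanism, in which the second-highest bidder sets the price and does not trade. They observe that a lottery turns it into a mechanism with one final owner. In expected shares and payments this is our case $m=1$, and with equal shares it is the residual claimant mechanism of \citet{GL}. Their Proposition~3.8 shows that its welfare guarantee $1-\smax$ cannot be improved by a deterministic mechanism when $\smax\ge 1/2$. Lemma~\ref{lem:one} below proves this for every vector of shares and for randomized mechanisms.

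Our model and the proportionality requirement come from \citet{DKM}. Letting a marginal bidder set the price for the others is an idea of \citet{McAfee}. It is used for asset markets by \citet{LM}, and it is combined with a lottery to obtain exact budget balance by \citet{SHA}. We also draw a set of owners with probability proportional to its total share, so that this total cancels from expected holdings. That device is familiar from survey sampling \citep{Lahiri}.

With equal shares, our problem amounts to assigning $m$ identical objects to $n$ agents. \citet{LMS}, for one object, and \citet{Long}, for several, find the best budget-balanced \emph{ranking} mechanisms, in which assignment probabilities depend only on ranks. The mechanism of \citet{Long} also randomizes only the last object. In those papers the outside option is zero, whereas an owner here must be compensated for her share. Their optimality results are confined to ranking mechanisms, and ours are not.

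Our lower bound combines the payment formula of \citet{Myerson} with equal-revenue distributions, a standard tool for bounding the revenue of prior-free auctions \citep{GHKSW,CGL}. We apply them to the distances of the departing owners' values from those of the remaining owners.

\section{The Model}

There is a set $I=\{1,\dots,n\}$ of $n\ge3$ risk-neutral agents. Agent $i$ owns a publicly known share $s_i>0$ of an asset, where $\sum_i s_i=1$, and she has a private value $v_i\in\mathbb{R}_+$ for the whole asset. Write $s(M)=\sum_{i\in M}s_i$ and $\smax=\max_i s_i$. The planner wants $m\in\{1,\dots,n-1\}$ owners to remain and $d=n-m$ to leave.

A mechanism maps each profile of bids $b\in\mathbb{R}_+^n$ to a lottery over final shares, which sum to one, and monetary transfers. Following \citet{DKM}, we consider only profiles without ties.\footnote{Our impossibility results use no tied profile. Theorem~\ref{thm:main} remains true, with the same proof, if ties are allowed and broken by a fixed priority order.} Let $x_i(b)$ be the expected final share of agent $i$ and $t_i(b)$ the expected money she receives. Both are assumed measurable. Her utility, net of the initial allocation, is $(x_i(b)-s_i)v_i+t_i(b)$. We write $U_i(v)$ for this utility when all agents bid truthfully.

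Let $T(b)$ be the set of the $m$ highest bidders. We call the $m$-th highest bidder the \emph{incumbent} and the $(m+1)$-th the \emph{challenger}, and we usually denote them by $j$ and $k$.

\subsection{Definitions}

\begin{definition}
A mechanism is \emph{strategyproof} if, whatever the other bids, each agent maximizes her utility by bidding her value. It is \emph{weakly group strategyproof} if no coalition can make all its members strictly better off by misreporting while the others are truthful. It is \emph{individually rational} if $U_i(v)\ge0$ for all $i$ and $v$.
\end{definition}

\begin{definition}
A mechanism is \emph{budget balanced} if the transfers sum to zero in every realization, and \emph{deficit-free} if $\sum_i t_i(b)\le 0$ for all $b$. It is \emph{viable} if it is strategyproof, individually rational and deficit-free.
\end{definition}

\begin{definition}
A mechanism is \emph{proportional} if in every realization there is a set $M$ of remaining owners such that each $i\in M$ holds $s_i/s(M)$. It is \emph{$m$-exact} if, in addition, $|M|=m$ in every realization. Its \emph{error} at $b$ is $e(b)=\Pr[M\ne T(b)]$, and its \emph{worst-case error} is $\sup_b e(b)$.
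\end{definition}

To define the LSL, fix a set $T$ of $m$ agents. For $i\in T$ and $l\notin T$, let $T-i+l$ be the set in which $l$ replaces $i$, and put
\[
S=s(T),\qquad S_{il}=S-s_i+s_l,\qquad h=\frac1S\sum_{i\in T}s_i^2,\qquad r=\frac{1-S}{1-h}.
\]
These quantities depend on $T$. Since $h\le\max_{i\in T}s_i\le S<1$, we have $0<r\le1$. We call $T$ \emph{regular} if $S_{il}\le 1-h$, or equivalently $rS_{il}\le 1-S$, for all $i\in T$ and $l\notin T$. Thus $T$ is regular exactly when all the numbers
\[
y_{il}=\frac{s_i}{S}\,(1-S-rS_{il})
\]
are non-negative. With equal shares every $T$ is regular.

\begin{definition}
Given bids $b$, let $T=T(b)$, let $j$ be the incumbent and let $k$ be the challenger. The \emph{last-seat lottery} holds a duel if $T$ is regular, and a raffle otherwise.
\begin{description}[leftmargin=1.5em]
\item[Duel.] The remaining owners are $T-j+k$ with probability $rS_{jk}$, and $T$ otherwise. The transfers are
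\[
t_i=\begin{cases}
-y_{ik}\,b_k-(x_i-s_i-y_{ik})\,b_j & i\in T,\\
(1-r)s_i\,b_j & i=k,\\
(1-r)s_i\,b_j+rs_i\,b_k & i\notin T\cup\{k\}.
\end{cases}
\]
\item[Raffle.] The remaining owners are $T-j+l$ with probability $s_l$, for each $l\notin T$, and $T$ with probability $S$. The transfers are $t_i=-(x_i-s_i)\,b_j$.
\end{description}
In both cases the remaining owners hold proportional shares, and $x_i$ denotes the resulting expected share.
\end{definition}

For example, let four equal owners bid $48,36,24,12$, and let $m=2$. Then $r=2/3$. The first owner stays, and the other seat goes to the second with probability $2/3$ and to the third with probability $1/3$. The transfers are $-8,-2,3,7$.

\section{Analysis and Results}

We first establish the properties of the LSL. In a duel, the expected shares are
\begin{equation}\label{eq:duel}
x_i=s_i\Big(\frac{1-rS_{jk}}{S}+r\Big)\quad(i\in T\setminus\{j\}),\qquad x_j=s_j+y_{jk},\qquad x_k=rs_k,
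\end{equation}
and zero for everyone else. In a raffle they are
\begin{equation}\label{eq:raffle}
x_i=s_i\Big(1+\sum_{l\notin T}\frac{s_l}{S_{jl}}\Big)\quad(i\in T\setminus\{j\}),\qquad x_j=s_j,\qquad x_l=\frac{s_l^2}{S_{jl}}\le s_l\quad(l\notin T).
\end{equation}
A duel can be read as two markets, with prices $b_j$ and $b_k$. The number $r$ is chosen to clear the second one.

\begin{observation}\label{obs:clear}
For every $k\notin T$,
\[
\sum_{i\in T}\frac{s_i}{S}\,S_{ik}=S+s_k-h\qquad\text{and}\qquad \sum_{i\in T}y_{ik}=r(1-S-s_k).
\]
\end{observation}

\begin{proof}
The first identity follows from the definitions of $S_{ik}$ and $h$. It gives $\sum_{i\in T}y_{ik}=1-S-r(S+s_k-h)$. Now substitute $1-S=r(1-h)$.
\end{proof}

\begin{lemma}\label{lem:bb}
The LSL is budget balanced.
\end{lemma}

\begin{proof}
The transfers do not depend on the draw. In a raffle they sum to zero because $\sum_i(x_i-s_i)=0$. In a duel, the coefficient of $b_k$ in $\sum_i t_i$ is $-\sum_{i\in T}y_{ik}+r(1-S-s_k)=0$. Since $\sum_{i\in T}x_i=1-rs_k$, the coefficient of $b_j$ is
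\[
-\big(1-rs_k-S-r(1-S-s_k)\big)+(1-r)(1-S)=0.\qedhere
\]
\end{proof}

An agent's bid can change $T$. It can therefore change the odds, and even whether a duel or a raffle is held. The next lemma shows that she cannot profit from this.

\begin{lemma}\label{lem:sp}
The LSL is strategyproof and individually rational.
\end{lemma}

\begin{proof}
Fix an agent $i$, and let $w_1>\dots>w_{n-1}$ be the other bids. We omit all references to $w_{m-1}$ if $m=1$, and to $w_{m+1}$ if $m=n-1$.

All bids $b_i>w_m$ produce the same set $T$, and the same challenger $k$, whose bid is $w_m$. If $i$ is the incumbent, she buys an expected quantity $\alpha_1$ at price $w_m$. Here $\alpha_1=y_{ik}\ge0$ in a duel, by regularity, and $\alpha_1=0$ in a raffle. If $b_i>w_{m-1}$, the incumbent $j$ is the agent who bids $w_{m-1}$. Then $i$ still buys $\alpha_1$ at price $w_m$, and she buys a further quantity $\alpha_2=x_i-s_i-\alpha_1$ at price $w_{m-1}$. In a duel, \eqref{eq:duel} gives
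\[
\alpha_2=rs_i\Big(1+\frac{S_{ik}-S_{jk}}{S}\Big)=\frac{rs_i(S+s_j-s_i)}{S}\ge0 .
\]
In a raffle, $\alpha_2\ge0$ by \eqref{eq:raffle}.

Likewise, all bids $b_i<w_m$ produce the same set of $m$ highest bidders, and the same incumbent $j$, whose bid is $w_m$. Let $r$ and $S_{ji}$ now refer to that set. If $i$ is the challenger, she sells $\beta_1$ at price $w_m$. If $b_i<w_{m+1}$, she sells a further $\beta_2$ at price $w_{m+1}$. In a duel $(\beta_1,\beta_2)=((1-r)s_i,\,rs_i)$, and in a raffle $(\beta_1,\beta_2)=(s_i-s_i^2/S_{ji},\,0)$.

The four quantities are non-negative and are determined by the other agents' bids. The utility of $i$ is
\begin{multline*}
\alpha_1(v_i-w_m)\ind[b_i>w_m]+\alpha_2(v_i-w_{m-1})\ind[b_i>w_{m-1}]\\
+\beta_1(w_m-v_i)\ind[b_i<w_m]+\beta_2(w_{m+1}-v_i)\ind[b_i<w_{m+1}].
\end{multline*}
The bid $b_i=v_i$ maximizes each term and makes each term non-negative.
\end{proof}

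\begin{lemma}\label{lem:error}
The error of the LSL satisfies $e(b)\le S(1-S)+2\smax$, where $S=s(T(b))$. It equals $\frac{m(n-m)}{n(n-1)}$ if shares are equal, and it is at most $\smax$ if $m\in\{1,n-1\}$.
\end{lemma}

\begin{proof}
The error is $rS_{jk}$ in a duel and $1-S$ in a raffle. By the definition of regularity, in both cases
\[
e(b)\le\min\Big\{1-S,\ r\max_{i\in T,\,l\notin T}S_{il}\Big\}.
\]
Since $r=1-S+rh$, $r\le1$ and $h\le\smax$, we have $rS_{il}\le rS+\smax\le S(1-S)+2\smax$. With equal shares there is always a duel, with $r=\frac{n-m}{n-1}$ and $S_{jk}=m/n$. If $m=1$ then $r=1$ and $S_{il}=s_l$. If $m=n-1$ then $1-S=s_k$.
\end{proof}

Lemmas~\ref{lem:bb}, \ref{lem:sp} and \ref{lem:error} together give our first theorem.

\begin{theorem}\label{thm:main}
For all initial shares and all $1\le m<n$, the LSL is $m$-exact, strategyproof, individually rational and budget balanced, and it always keeps the $m-1$ highest bidders. Its error is at most $S(1-S)+2\smax\le\frac14+2\smax$. With equal shares its error is $\frac{m(n-m)}{n(n-1)}$.
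\end{theorem}

When $2\le m\le n-2$ and no owner is too large, the transfers can be rearranged so that individual rationality also holds after the draw. This covers equal shares, and the precise statement is in Appendix~\ref{app:expost}.

The duel is open to collusion. With equal shares and $2\le m\le n-2$, the incumbent buys at the challenger's bid and the challenger sells at the incumbent's bid, so both gain by moving their bids slightly apart. A planner who is concerned about this can use the raffle alone.

\begin{proposition}\label{prop:raffle}
For all initial shares and all $1\le m<n$, the mechanism that always holds the raffle is $m$-exact, weakly group strategyproof, individually rational and budget balanced. It uses a single price, and its error is $1-S$.
\end{proposition}

\begin{proof}
Only group incentives remain to be checked, since the proofs of Lemmas~\ref{lem:bb} and~\ref{lem:sp} apply unchanged. Suppose a coalition changes the profile from $v$ to $b$ and all its members strictly gain. Let $j$ be the incumbent at $b$. By individual rationality, each member $i$ has $(x_i(b)-s_i)(v_i-b_j)>0$. By \eqref{eq:raffle}, $j$ is not a member, so $b_j=v_j$. Also by \eqref{eq:raffle}, each member's bid and value lie on the same side of $b_j$. Hence $v$ and $b$ have the same set $T$, the same incumbent and the same price. The outcome is unchanged, a contradiction.
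\end{proof}

\subsection{The Smallest Possible Error}

We now turn to arbitrary viable mechanisms, and we use two inequalities throughout. Strategyproofness and individual rationality give, for every alternative bid $b_i$,
\begin{equation}\label{eq:ic}
\begin{split}
U_i(v)&\ge U_i(b_i,v_{-i})+\big(x_i(b_i,v_{-i})-s_i\big)(v_i-b_i)\\
&\ge\big(x_i(b_i,v_{-i})-s_i\big)(v_i-b_i).
\end{split}
\end{equation}
The absence of a deficit gives, for every constant $c$,
\begin{equation}\label{eq:budget}
\sum_{i\in I}U_i(v)\le\sum_{i\in I}\big(x_i(v)-s_i\big)(v_i-c).
\end{equation}

The next lemma is the main step. It says that the incumbent can be promised a net purchase only if lower bidders sometimes keep enough of the asset. It does not assume proportionality.

\begin{lemma}\label{lem:key}
Fix a viable mechanism and a set $T$ of $m$ agents. Let $a_{ik}$ $(i\in T,\ k\notin T)$ and $z_l$ $(l\notin T)$ be real numbers. Suppose that at every profile $b$ with $T(b)=T$, incumbent $j$ and challenger $k$,
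\[
x_j(b)-s_j\ge a_{jk}\qquad\text{and}\qquad x_l(b)\le z_l\quad\text{for all }l\notin T.
\]
Then
\[
\sum_{k\notin T}\sum_{i\in T}a_{ik}\le(d-1)\sum_{l\notin T}z_l .
\]
\end{lemma}

\begin{proof}
Fix $H>1$, $\eta>0$ and distinct numbers $\eta_i\in(0,\eta)$. Give each $i\in T$ the value $v_i=H+\eta_i$. Give each $l\notin T$ the value $v_l=H-u_l$, where the $u_l$ are independent and take values in $[1,H]$, with
\[
\Pr[u_l\ge p]=\frac{H-p}{p(H-1)}\qquad(1\le p\le H).
\]
This distribution has no atoms, and $p\Pr[u_l\ge p]\le1$ for all $p>0$. Almost surely there are no ties, $T(v)=T$, and the challenger $k$ is the agent with the smallest $u_l$. Taking $c=H$ in \eqref{eq:budget} gives
\begin{equation}\label{eq:split}
\sum_{i\in T}U_i(v)\le\eta+\sum_{l\notin T}\Big[\big(s_l-x_l(v)\big)u_l-U_l(v)\Big].
\end{equation}

\emph{The left side.} If $i\in T$ bids $b_i\in(v_k,H)$, she is the incumbent and $k$ remains the challenger. By \eqref{eq:ic}, $U_i(v)\ge a_{ik}(v_i-b_i)$. Letting $b_i\downarrow v_k$ gives
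\begin{equation}\label{eq:inside}
U_i(v)\ge a_{ik}(u_k+\eta_i).
\end{equation}

\emph{The right side.} Fix $l\notin T$ and all other values. For $u\in(0,H]$, apart from finitely many points that create ties, let $\varphi(u)=s_l-x_l(H-u,v_{-l})$ and $V(u)=U_l(H-u,v_{-l})$. At all these profiles the $m$ highest bidders are $T$, so $s_l-z_l\le\varphi\le s_l$.

By \eqref{eq:ic}, $V(u)\ge V(u')+\varphi(u')(u-u')$ for all $u,u'$. Exchanging $u$ and $u'$ shows that $\varphi$ is non-decreasing. Summing over fine partitions gives $V(u)\ge V(u')+\int_{u'}^u\varphi$ for $u'<u$. Since $V\ge0$, letting $u'\downarrow0$ yields $V(u)\ge\int_0^u\varphi$. Let $\nu$ be the Stieltjes measure of $\varphi$ on $(0,H)$, whose total mass is at most $z_l$. At every continuity point $u$ of $\varphi$,
\[
u\varphi(u)-V(u)\le\int_0^u\big(\varphi(u)-\varphi(p)\big)\,dp=\int_{(0,u]}p\,\nu(dp).
\]
Therefore the expectation over $u_l$ of the $l$-th bracket in \eqref{eq:split} is at most
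\[
\int p\,\Pr[u_l\ge p]\,\nu(dp)\le z_l .
\]

\emph{Comparison.} Take expectations in \eqref{eq:split} and use \eqref{eq:inside}. By symmetry, $k$ is uniform on $I\setminus T$ and independent of $u_k=\min_l u_l$. Letting $\eta\to0$, we obtain
\[
\frac{\E[\min_l u_l]}{d}\sum_{k\notin T}\sum_{i\in T}a_{ik}\le\sum_{l\notin T}z_l .
\]
As $H\to\infty$, monotone convergence gives $\E[\min_l u_l]\to1+\int_1^\infty p^{-d}\,dp$. This limit is $d/(d-1)$ if $d\ge2$ and is infinite if $d=1$. The claim follows in both cases.
\end{proof}

By Observation~\ref{obs:clear}, the duel satisfies this inequality with equality, with $a_{ik}=y_{ik}$ and $z_l=rs_l$. We first apply the lemma to the smallest owners.

\begin{lemma}\label{lem:lower}
Let $\sigma$ be the sum of the $m$ smallest shares. Every viable $m$-exact mechanism has worst-case error at least
\[
\frac{d\,\sigma(1-\sigma)}{d-1+\sigma}.
\]
\end{lemma}

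\begin{proof}
Let $\varepsilon$ be the worst-case error, and let $T$ consist of $m$ smallest owners. Every set of $m$ agents has total share at least $\sigma$. Hence Lemma~\ref{lem:key} applies with $z_l=\varepsilon s_l/\sigma$ and $a_{ik}=(1-\varepsilon)s_i/\sigma-s_i$. It gives $d(1-\sigma-\varepsilon)\le(d-1)\varepsilon(1-\sigma)/\sigma$, which rearranges to the claim.
\end{proof}

For a single remaining owner we need a different bound, which holds even for welfare.

\begin{lemma}\label{lem:one}
If a viable mechanism satisfies $\sum_i x_i(v)v_i\ge\rho\max_i v_i$ at every profile, then $\rho\le1-\smax$.
\end{lemma}

\begin{proof}
Suppose $\rho>1-s_k$, where $k$ is a largest owner. Choose $\theta\in(0,1)$ such that $c=s_k-\frac{1-\rho}{1-\theta}>0$. Pick $j\ne k$, fix distinct values in $(0,1)$ for all agents other than $j$, and let $v_j=u>1/\theta$.

If $k$ bids $\theta u$, the welfare guarantee at that profile gives $\rho u\le u-x_k(1-\theta)u$, that is, $x_k\le s_k-c$. By \eqref{eq:ic}, $U_k(v)\ge c(\theta u-1)$. Every $i\ne j$ receives $t_i\ge U_i-1$. As there is no deficit and $c\le 1$, the payment $P(u)=-t_j$ of agent $j$ is at least $c\theta u-n$.

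On the other hand, her expected share $x_j(u)$ is non-decreasing and bounded. Choose $u_0$ such that $x_j(u)-x_j(u_0)\le c\theta/2$ for all $u\ge u_0$. Strategyproofness gives $P(u)\le P(u_0)+c\theta u/2$ for these $u$, a contradiction when $u$ is large.
\end{proof}

\begin{theorem}\label{thm:optimal}
The minimum worst-case error over all viable $m$-exact mechanisms is
\begin{enumerate}[label=(\alph*)]
\item $\dfrac{m(n-m)}{n(n-1)}$ if shares are equal, for every $1\le m<n$;
\item $\smax$ if $m\in\{1,n-1\}$, for all initial shares.
\end{enumerate}
In both cases the LSL attains the minimum, with exact budget balance.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} and Lemma~\ref{lem:error} give the upper bounds. With equal shares, $\sigma=m/n$ and $d-1+\sigma=d(n-1)/n$, so Lemma~\ref{lem:lower} gives (a). If $m=n-1$, the same lemma gives the lower bound $1-\sigma=\smax$. If $m=1$, a mechanism with worst-case error $\varepsilon$ has welfare at least $(1-\varepsilon)\max_i v_i$, so $\varepsilon\ge\smax$ by Lemma~\ref{lem:one}.
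\end{proof}

For general shares we obtain bounds for each set $T$ separately, within two narrower classes of mechanisms. The second part says that the odds of the duel cannot be scaled down by any constant factor.

\begin{theorem}\label{thm:unequal}
Fix arbitrary initial shares, a viable $m$-exact mechanism, and a set $T$ of $m$ agents. Let the suprema below range over the profiles with $T(b)=T$.
\begin{enumerate}[label=(\alph*)]
\item If the mechanism always keeps at least $m-1$ of the $m$ highest bidders, then $\sup e(b)\ge S(1-S)-\smax$. The LSL belongs to this class and has $\sup e(b)\le S(1-S)+2\smax$.
\item If the only error it ever makes is to replace the incumbent $j$ by the challenger $k$, then $\sup e(b)/S_{jk}\ge r$. For regular $T$, the LSL has $e(b)/S_{jk}=r$ at all these profiles.
\end{enumerate}
\end{theorem}

\begin{proof}
The statements about the LSL follow from its definition and Lemma~\ref{lem:error}.

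(a) Let $\varepsilon=\sup e(b)$ and $S^-=\min_{i,l}S_{il}$. Lemma~\ref{lem:key} applies with $a_{ik}=(1-\varepsilon)s_i/S-s_i$ and $z_l=\varepsilon s_l/S^-$, and it implies $1-S-\varepsilon\le\varepsilon(1-S)/S^-$. Thus $\varepsilon\ge g(S^-)$, where $g(y)=\frac{(1-S)y}{y+1-S}$. On $y\ge0$ the function $g$ is increasing and $1$-Lipschitz, and $g(S)=S(1-S)$. The claim follows because $S^-\ge S-\smax$.

(b) Let $\rho=\sup e(b)/S_{jk}$. Lemma~\ref{lem:key} applies with $a_{ik}=(1-\rho S_{ik})s_i/S-s_i$ and $z_l=\rho s_l$. By the first identity of Observation~\ref{obs:clear}, it reads
\[
d(1-S)-\rho\big(d(S-h)+1-S\big)\le(d-1)\rho(1-S).
\]
This simplifies to $1-S\le\rho(1-h)$, that is, $\rho\ge r$.
\end{proof}

Lemma~\ref{lem:key} also gives the exact rate at which a planner can exchange wrong owners for a wrong number of owners. We use the following result of \citet[Definition~1 and Theorem~1]{DKM}. For $1<\bar m<n$, the MBM with parameter $\bar m$ is viable and proportional. With equal shares it keeps the $\bar m$ highest bidders with probability $\bar m/n$, and the $\bar m-1$ highest otherwise.

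\begin{corollary}\label{cor:frontier}
Let shares be equal, let $2\le m\le n-2$, and let $\varepsilon_-,\varepsilon_+,\varepsilon_0\ge0$. Consider proportional mechanisms that always keep the $m-1$ highest bidders, the $m+1$ highest bidders, or some set of $m$ bidders. Require that, at every profile, the probabilities of too few owners, too many owners, and a wrong set of $m$ owners be at most $\varepsilon_-$, $\varepsilon_+$ and $\varepsilon_0$, respectively. A viable mechanism of this kind exists if and only if
\[
\frac{n}{n-m}\,\varepsilon_-+\frac{n}{m+1}\,\varepsilon_++\frac{n(n-1)}{m(n-m)}\,\varepsilon_0\ \ge\ 1 .
\]
\end{corollary}

\begin{proof}
For necessity, apply Lemma~\ref{lem:key} with
\[
a_{ik}=\frac1m\Big(1-\varepsilon_--\varepsilon_0-\frac{\varepsilon_+}{m+1}\Big)-\frac1n,\qquad z_l=\frac{\varepsilon_0}{m}+\frac{\varepsilon_+}{m+1}.
\]
This gives $\frac dn\le\varepsilon_-+\frac{d}{m+1}\varepsilon_++\frac{n-1}{m}\varepsilon_0$, which is the stated inequality. For sufficiency, run the MBM with parameter $m$, the MBM with parameter $m+1$, or the LSL, with fixed probabilities proportional to the three terms of the inequality. Each probability is at most the corresponding term, so the three bounds hold.
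\end{proof}

\subsection{The Need for Randomization}

A deterministic proportional mechanism might try to avoid a lottery by keeping some low bidders, or by letting the number of owners vary with the bids. Neither helps.

\begin{theorem}\label{thm:det}
For all initial shares, every deterministic, viable and proportional mechanism keeps all $n$ owners at some profile.
\end{theorem}

\begin{proof}
Suppose someone leaves at every profile. Then each agent either sells her whole share or buys at least
\[
\gamma=\min\{s_i/s(M)-s_i:\ i\in M\subsetneq I\}>0 .
\]
Take a small $\eta>0$ and distinct numbers $\eta_i\in(0,\eta)$. For $A\subseteq I$, let $v^A_i=\eta_i$ if $i\in A$, and $v^A_i=1+\eta_i$ otherwise. We show by induction on $|A|$ that
\begin{equation}\label{eq:induct}
U_l(v^A)\ge s_l-O(\eta)\qquad\text{for all }l\in A,
\end{equation}
where the implied constants depend only on the shares. There is nothing to prove for $A=\emptyset$.

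Let $l\in A$ and $B=A\setminus\{l\}$. By \eqref{eq:budget} with $c=1$, the utilities at $v^B$ sum to at most $s(B)+\eta$. By induction, the agents in $B$ receive at least $s(B)-O(\eta)$ of this. Individual rationality then gives $U_l(v^B)\le K\eta$ for a constant $K>0$.

Put $b_l=1-K\eta/\gamma$. For small $\eta$ this bid lies in $(\eta,1)$, so it creates no tie. If $l$ stayed at the profile $(b_l,v^B_{-l})$, then \eqref{eq:ic} would give $U_l(v^B)\ge\gamma(1+\eta_l-b_l)>K\eta$. Hence she sells her whole share there. Since $v^A_{-l}=v^B_{-l}$, \eqref{eq:ic} gives $U_l(v^A)\ge s_l(b_l-\eta_l)$, which proves \eqref{eq:induct}.

For $A=I$, the utilities therefore sum to at least $1-O(\eta)$. By \eqref{eq:budget} with $c=0$, they sum to at most $\eta$. This is impossible for small $\eta$.
\end{proof}

\subsection{Welfare Considerations}

An error of the duel exchanges two bidders of adjacent rank, so it costs little welfare. Let shares be equal, let $v_{(1)}>\dots>v_{(n)}$ be the values, and let $W$ be the average of the $m$ highest. Then $W$ is the largest welfare of a proportional allocation with at least $m$ owners. The expected welfare of the LSL is
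\[
W-\frac{n-m}{n(n-1)}\big(v_{(m)}-v_{(m+1)}\big).
\]
For $m\le n-2$, the smallest parameter with which the MBM guarantees at least $m$ owners is $m+1$. Its expected welfare is then
\[
W-\frac1n\big(W-v_{(m+1)}\big).
\]
The LSL loses weakly less at every profile, and strictly less if $m\ge2$. For the evenly spaced values $v_{(i)}=(n-i+1)/n$ studied by \citet{DKM}, the two losses are $\frac{n-m}{n^2(n-1)}$ and $\frac{m+1}{2n^2}$. When a fixed fraction of the owners remains, the loss thus falls from order $1/n$ to order $1/n^2$.

\section{Discussion}

A viable proportional restructuring that always removes an owner must be random, but the number of remaining owners need not be. The randomness can be moved to the identity of a single owner. With equal shares and $2\le m\le n-2$, Corollary~\ref{cor:frontier} places the two approaches on one frontier. It is a triangle whose vertices are the LSL and the MBM with parameters $m$ and $m+1$.

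The odds of the LSL depend only on the shares and on the order of the bids. Theorem~\ref{thm:optimal} shows that, in the cases it covers, the worst-case error cannot be lowered by using the sizes of the bids, by putting the highest bidders at risk, or by burning money.

Two questions are not settled here. For unequal shares and $2\le m\le n-2$, we have not determined the exact minimum error over all viable $m$-exact mechanisms. Lemma~\ref{lem:lower} bounds it from below, while Theorem~\ref{thm:unequal} restricts the errors that a mechanism may make. We also have not determined the minimum error under weak group strategyproofness, for which Proposition~\ref{prop:raffle} gives an upper bound.

\appendix
\section{Individual Rationality after the Draw}
\label{app:expost}

\begin{proposition}
Let $2\le m\le n-2$, and suppose that every group of $\min\{m-1,\,n-m-1\}$ agents holds a total share of at least $\smax$. Then the LSL always holds a duel. Moreover, its transfers can be made to depend on the draw, with unchanged expectations, so that in every realization they sum to zero and every truthful agent has non-negative utility.
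\end{proposition}

\begin{proof}
For $i\in T$ and $l\notin T$, the $n-m-1$ agents outside $T\cup\{l\}$ hold at least $\smax\ge h$. Hence $S_{il}\le1-h$, and $T$ is regular.

Fix bids $b$. Let $\pi^M$ be the proportional share vector on $M$, and let $T_q$ be the set of the $q$ highest bidders. By summation by parts, the reported gain from keeping $M$ is
\[
G(M)=\sum_{i\in I}(\pi^M_i-s_i)b_i=\sum_{q=1}^{n-1}\big(b_{(q)}-b_{(q+1)}\big)\big(\pi^M(T_q)-s(T_q)\big).
\]
The last factor is positive whenever $T_q\subseteq M$ or $M\subseteq T_q$. For the two outcomes of the duel, this covers every term except the one with $M=T-j+k$ and $q=m$. For that term, put $c=S-s_j$ and $c'=1-S-s_k$. Both are at least $\smax$ by assumption, so
\[
\pi^M(T)-s(T)=\frac{c}{c+s_k}-(c+s_j)=\frac{cc'-s_js_k}{c+s_k}\ge0 .
\]
Thus $G(M)>0$ for both outcomes. By budget balance, $\bar G=\E[G(M)]$ equals $\sum_iU_i(b)$. When $M$ is drawn, pay agent $i$
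\[
t_i^M=U_i(b)\,\frac{G(M)}{\bar G}-(\pi_i^M-s_i)\,b_i .
\]
These transfers sum to zero. Their expectations are $t_i(b)$ at every $b$, so incentives are unchanged. The realized utility of a truthful agent is $U_i(b)\,G(M)/\bar G\ge0$.
\end{proof}

\end{document}
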